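# On the Asymptotic Information Loss of Diffusion-Based Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model (DM) becomes a deterministic denoiser if its reverse process is started at the observation and each step forwards only its conditional mean. We ask whether this denoiser destroys information as the number of steps grows, or whether the mean square error (MSE)-optimal conditional mean estimator (CME) can still be computed from its output. For exact steps, we prove that nothing is lost whenever the prior has a square-integrable density, in every dimension and at every noise level. The exponent two is sharp. There is a density in $L^q$ for all $1\le q<2$ for which the denoiser retains only an exponentially small fraction of the achievable MSE reduction at high noise. The cause is a dead zone, a set of observations of positive probability that all receive the same estimate. We derive an integral test that is necessary for a dead zone under every prior and sufficient under symmetry and doubling conditions. For priors with independent symmetric unimodal entries, it decides exactly whether information is lost.

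## 1 INTRODUCTION

Fesl et al. (2025) proposed to denoise with a pre-trained DM (Ho et al., 2020) by entering the reverse process at the noise level of the observation and switching off the stochastic re-sampling. The resulting estimator is a composition of stepwise conditional means. They compare it with the CME as the number of diffusion steps $T$ grows, and find the two to be close in experiments with Gaussian mixtures.

With exact steps, the two estimators can differ in the limit (Section 4.2). Such a discrepancy may be an invertible distortion, which a fixed calibration map removes. Alternatively, the denoiser may merge observations that have different posteriors, and then no later processing can repair the error. This leads to the question of this paper: *As $T\to\infty$, for which priors can the MSE-optimal estimate still be recovered from the output of the denoiser?*

The answer is governed by how strongly the prior concentrates.

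**Theorem 1.1 (Main result (informal)).** *Let $X\in\mathbb R^N$ be observed in additive white Gaussian noise, and let the reverse steps be exact. If $X$ has a density in $L^2$, the limiting denoiser loses no information. This fails for $L^q$ with $q<2$. If the entries of $X$ are i.i.d. with a symmetric unimodal density, no information is lost if and only if*

$$\int_0^1\frac{r\,dr}{\mathbb P(|X_1|\le r)^4}=\infty .$$

Our contributions are the following.

1) For every square-integrable density, we prove that the limiting denoiser is injective almost everywhere, and we give the density of its output. No smoothness, positivity, or log-concavity is assumed.

2) We derive an integral test for dead zones. For an arbitrary prior, it rules out a dead zone at any point around which balls of radius $r$ have mass $O(r^{N/2})$. For symmetric doubling priors, the test is exact.

3) We show that just below $L^2$, almost all of the achievable MSE reduction can be lost.

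4) For priors on a submanifold, we show that the exponent two also governs dead zones, regardless of the intrinsic and ambient dimensions.

## 2 RELATED WORK

**Reverse Processes without Re-sampling.** The denoiser is due to Fesl et al. (2025). Its continuous-time form is the high-density ordinary differential equation (ODE) of Karczewski et al. (2025), who show that it finds the posterior mode for Gaussian data and compute the log-density along its trajectories. Wang et al. (2025) scale the re-sampling variance and prove optimality for Gaussian posteriors. Skreta et al. (2025, Table 1) show that multiplying the velocity of a flow by a constant tracks a power of its marginals, up to explicit weights. Our Lemma 4.1 is the second-power case of their rule, written as a Jacobian identity. We use it to study the singular endpoint at zero noise.

**Behavior at Zero Noise.** Support recovery has been studied by Pidstrigach (2022) and Alieva et al. (2026). Wan et al. (2025) prove terminal convergence of the probability flow ODE for a class of priors that includes manifolds. Cont (2026) proves essential injectivity of that flow under a two-sided, time-integrable $L^\infty$ bound on its divergence. This bound already fails for the uniform law on an interval. Moreover, the probability flow ODE reproduces the prior by construction, so it cannot create atoms. The flow studied here runs at twice the speed, and its output law is not known in advance.

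**Thresholding Estimators.** Dead zones are familiar from penalized least squares with nonsmooth penalties (Nikolova, 2000) and from posterior medians under priors with an atom (Johnstone and Silverman, 2004). The CME of a nondegenerate prior is injective (Gribonval, 2011). To our knowledge, neither a criterion for dead zones nor a sufficiency theorem for general densities has been given for the DM-based denoiser.

## 3 PRELIMINARIES

**Problem Formulation.** Let $X$ have a prior $\mu$ on $\mathbb R^N$ with finite second moment. We observe $Y=X+n$ with independent noise $n\sim\mathcal N(0,S\,\mathbf I)$, $S>0$. For $s>0$, define

$$Z_s(x)=\int e^{-\|x-\zeta\|^2/(2s)}\mu(d\zeta),\qquad p_s=(2\pi s)^{-N/2}Z_s,\qquad \mu_{s,x}(d\zeta)=\frac{e^{-\|x-\zeta\|^2/(2s)}}{Z_s(x)}\mu(d\zeta).\tag{1}$$

Let $m_s(x)$ and $\Sigma_s(x)$ be the mean and covariance of the posterior $\mu_{s,x}$. Then $Y$ has density $p_S>0$, the CME is $m_S$, and $\mathrm{mmse}=\mathbb E\|X-m_S(Y)\|^2$. Differentiating (1) gives the standard identities (Efron, 2011; Dytso et al., 2020)

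$$\nabla\log p_s(x)=\frac{m_s(x)-x}{s},\qquad Dm_s=\frac{\Sigma_s}{s}.\tag{2}$$

More generally, $s^jD^jm_s(x)$ is the cumulant tensor of order $j+1$ of $\mu_{s,x}$. We call $\mu$ *nondegenerate* if it is not supported on a hyperplane. In that case $\Sigma_s\succ0$, so $m_s$ is injective.

**Diffusion Models.** Consider a DM with $T$ steps and hyperparameters $\beta_t=1-\alpha_t$ and $\bar\alpha_t=\prod_{i\le t}\alpha_i$. After division by $\sqrt{\bar\alpha_t}$, its $t$-th latent variable is $X$ plus noise of variance $s_t=(1-\bar\alpha_t)/\bar\alpha_t$, with $s_0=0$. Put $\rho_t=s_{t-1}/s_t$. In these coordinates, forwarding the exact stepwise conditional mean reads

$$u_{t-1}=\rho_tu_t+(1-\rho_t)\,m_{s_t}(u_t)=u_t+(s_t-s_{t-1})\nabla\log p_{s_t}(u_t).\tag{3}$$

The denoiser chooses the index $\hat t$ for which $1/s_{\hat t}$ is closest to $1/S$. It starts from $u_{\hat t}=\sqrt{(1+s_{\hat t})/(1+S)}\;y$ and returns $f_T(y)=u_0$.

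We assume throughout that there are $h_T\to0$ and $\kappa<\infty$ such that, for large $T$,

$$|s_{\hat t}-S|\le h_T,\qquad \max_{t\le\hat t}\,(s_t-s_{t-1})\le h_T,\qquad s_1\ge h_T^{\kappa}.\tag{4}$$

Since $s_t-s_{t-1}=\beta_t(1+s_t)$, this covers the schedules $\max_t\beta_t=O(T^{-\gamma})$ of Fesl et al. (2025), provided that $s_T\ge S$ and that $\beta_1$ decays at most polynomially in $T$.

## 4 LOSSLESS DENOISING

### 4.1 Information Loss of the DM-based Denoiser

**Finitely Many Steps.** By (2) and (3), the Jacobian of an exact step in the original latent coordinates is

$$L_t\mathbf I+\frac{1-\rho_t}{\sqrt{\alpha_t}\,s_t}\,\Sigma_{s_t},\qquad L_t=\sqrt{\alpha_t}\,\frac{1-\bar\alpha_{t-1}}{1-\bar\alpha_t}.$$

Fesl et al. (2025, Lemma 4.1) state $L_t$ as a Lipschitz constant. Their derivation uses the model's fixed reverse variance in place of the true conditional covariance, which removes the second term. For exact steps, $L_t$ is instead a lower bound on the factor by which distances are multiplied, so we do not use their error bounds. In particular, $f_T$ is injective for every finite $T$ and every nondegenerate prior. Its inverse may nevertheless degenerate as $T$ grows.

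**Calibrated MSE.** We therefore consider the best asymptotic performance after a fixed post-processing step,

$$\mathrm{mse}^\star=\inf_{\psi}\ \limsup_{T\to\infty}\ \mathbb E\|X-\psi(f_T(Y))\|^2.\tag{5}$$

Here $\psi$ ranges over bounded continuous maps, which may depend on $\mu$ and $S$ but not on $T$. We call the denoiser *lossless* if $\mathrm{mse}^\star=\mathrm{mmse}$.

### 4.2 The Limiting Denoiser and Its Jacobian

The recursion (3) is the Euler scheme, run toward $s=0$, for

$$\dot x_s=-\nabla\log p_s(x_s)=\frac{x_s-m_s(x_s)}{s},\qquad x_S=y.\tag{6}$$

Write $\Phi_s(y)=x_s$ and $A_s(y)=\int_s^S\|\dot x_r\|^2dr$.

**Lemma 4.1** (cf. Skreta et al., 2025; Karczewski et al., 2025)**.** *For every prior and every $0<s\le S$, the map $\Phi_s$ is a diffeomorphism of $\mathbb R^N$ with*

$$\det D\Phi_s(y)=\left(\frac{p_S(y)}{p_s(\Phi_s(y))}\right)^2e^{A_s(y)}.\tag{7}$$

*Consequently, every Borel set $E$ satisfies*

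$$\int_Ep_S^2\le\int_{\Phi_s(E)}p_s^2.\tag{8}$$

The short proof is included in Appendix A.

**Proposition 4.2.** *For every prior and almost every $y$, the limit $\Phi(y)=\lim_{s\downarrow0}\Phi_s(y)$ exists, lies in $\operatorname{supp}\mu$, and equals $\lim_{T\to\infty}f_T(y)$. Moreover,*

$$\mathrm{mse}^\star=\mathbb E\|X-\mathbb E[X\mid\Phi(Y)]\|^2=\mathrm{mmse}+\mathbb E\operatorname{tr}\operatorname{Cov}\big(m_S(Y)\mid\Phi(Y)\big).\tag{9}$$

*For a nondegenerate prior, the denoiser is lossless if and only if $\Phi$ is injective on a set of full measure.*

*Proof sketch:* By (8), few trajectories visit regions where $p_s$ is small. This bounds their speed and their sensitivity to discretization. A descent inequality controls the last steps of (3), which are not small relative to the remaining noise. The full proof is in Appendix B.

**Discussion:** For the uniform prior on $[-2,-1]\cup[1,2]$, the limit $\Phi(Y)$ avoids $(-1,1)$, whereas the CME lies there with positive probability. The calibration in (5) is therefore needed even for bounded densities.

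### 4.3 Analysis under Square Integrability

**Theorem 4.3.** *Let $\mu$ have a density $p\in L^2(\mathbb R^N)$. For every $S>0$, there is a Borel map $\Psi$ with $\Psi(\Phi(Y))=Y$ almost surely. In particular, the denoiser is lossless. The path energy $A=\lim_{s\downarrow0}A_s$ is finite almost everywhere, and the law of $\Phi(Y)$ is equivalent to $\mu$, with Lebesgue density*

$$z\mapsto\frac{p(z)^2\,e^{-A(\Psi(z))}}{p_S(\Psi(z))}.\tag{10}$$

*Proof sketch:* The weights $e^{A_s}$ in (7) are monotone in $s$, and their integrals against $p_S^2$ are at most $\|p\|_2^2$. We can therefore pass to $s=0$, which shows that almost every trajectory ends at a Lebesgue point $z$ with $p(z)>0$. A trajectory ending there eventually stays within distance $s^{1/2}$ of $z$. In that region, two distinct trajectories remain at least $c\,s^{1/4}$ apart, so there can be only one. The full proof is in Appendix C.

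**Discussion:** The output is a sufficient statistic, and the CME is $m_S\circ\Psi$ applied to it. The proof identifies $\Psi(z)$ as the value at time $S$ of the unique solution of the ODE with $\|x_s-z\|\le\sqrt s$ for all small $s$. Formula (10) shows that switching off re-sampling squares the prior density, up to a weight determined by the path. This suggests that mass may condense where $p^2$ is not integrable, which we examine next.

### 4.4 Analysis of Dead Zones

We say that the denoiser has a *dead zone at $z$* if $\mathbb P(\Phi(Y)=z)>0$. Define

$$W(z)=\int_0^1Z_s(z)^{-4/N}ds=\frac1{4\pi^2}\int_0^1\frac{ds}{s^2\,p_s(z)^{4/N}}.\tag{11}$$

**Assumption 4.4.** The law of $X-z$ is invariant under permutations and sign changes of the coordinates. There is a constant $C_0$ with $\mu(B(z,2r))\le C_0\,\mu(B(z,r))$ for all $r>0$.

**Theorem 4.5 (Main Result).** *Let $S>0$ and $z\in\mathbb R^N$.*

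*(a) For every prior, a dead zone at $z$ implies $W(z)<\infty$.*

*(b) Under Assumption 4.4, there is a dead zone at $z$ if and only if $W(z)<\infty$, which is in turn equivalent to*

$$\int_0^1\frac{r\,dr}{\mu(B(z,r))^{4/N}}<\infty.\tag{12}$$

*In that case, $f_T(y)\to z$ for every $y$ in a ball around $z$.*

*Proof sketch:* For (a), rescale the trajectories that end at $z$ by $s^{-1/2}$. A large rescaled cloud must spend energy $A_s$ to reach $z$, and by (7) this energy increases its volume. The Gaussian maximum-entropy bound turns this feedback into a differential inequality that forces $W(z)<\infty$. For (b), symmetry makes the linearization at $z$ explicitly solvable. The coefficient of the cubic remainder is then bounded by a multiple of the integrand in (11). The full proof is in Appendix D.

**Corollary 4.6.** *Let $X$ consist of independent blocks $X^{(i)}\in\mathbb R^d$, each with a density that is a nonincreasing function of the norm. The denoiser is lossless if and only if*

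$$\int_0^1\frac{r\,dr}{\mathbb P(\|X^{(i)}\|\le r)^{4/d}}=\infty\qquad\text{for every }i.$$

**Corollary 4.7.** *Let the entries of $X$ be i.i.d. with density proportional to $|x|^{-1/2}\log(e/|x|)$ on $[-1,1]$. The density of $X$ lies in $L^q(\mathbb R^N)$ for all $1\le q<2$, but $\mathrm{mse}^\star>\mathrm{mmse}$ for every $S>0$. There are constants $c,C>0$, independent of $N$, such that for all $S\ge1$,*

$$\frac{\operatorname{tr}\operatorname{Cov}(X)-\mathrm{mse}^\star}{\operatorname{tr}\operatorname{Cov}(X)-\mathrm{mmse}}\le CS\,e^{-cS}.\tag{13}$$

Both corollaries are proved in Appendix E.

**Discussion:** The ratio in (13) is the fraction of the achievable MSE reduction that survives the denoiser. By Theorem 4.3, it equals one for every $L^2$ density. The criterion in Corollary 4.6 does not involve $S$, so within this class, information is lost either at all noise levels or at none. For an arbitrary prior, $\mu(B(z,r))=O(r^{N/2})$ gives $Z_s(z)=O(s^{N/4})$ and hence $W(z)=\infty$. The critical growth exponent is thus half the ambient dimension.

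### 4.5 Priors on Manifolds

Part (a) of Theorem 4.5 is uninformative for data of dimension below $N/2$. On a manifold, the relevant condition is intrinsic.

**Theorem 4.8.** *Let $M\subset\mathbb R^N$ be a compact smooth submanifold without boundary, of dimension $1\le k<N$. If $\mu$ has a square-integrable density with respect to the volume measure of $M$, then the law of $\Phi(Y)$ is absolutely continuous with respect to $\mu$. In particular, there is no dead zone.*

*Proof sketch:* Near $M$, the function $p_s^2$ carries a factor $s^{-(N-k)}$. The flow compresses the observations into a layer of normal thickness $O(s)$, which cancels this factor in (8). The full proof is in Appendix F.

**Discussion:** The exponent is again sharp. If $M$ contains a flat copy of $[-1,1]^k$ carrying the prior of Corollary 4.7, the flow splits into tangential and normal parts and has a dead zone. On a curved manifold, information can also be lost without a dead zone. For the uniform prior on the unit circle, symmetry gives $\Phi(y)=y/\|y\|$, while the CME depends on $\|y\|$.

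## 5 EXAMPLES

**Gaussian Mixtures.** A finite mixture with positive definite covariances has a bounded density. For the priors in the quantitative experiments of Fesl et al. (2025), the exact-step denoiser is therefore lossless, and any limiting gap to the CME can be removed by calibration.

**Sparse Priors.** Let each block be $\sqrt\tau\,n'$, where $n'\sim\mathcal N(0,\mathbf I_d)$ and $\tau$ is an independent gamma variable with shape $a$. Conditioning on $n'$ shows that the small-ball probability is of order $r^{2a}$ if $a<d/2$, and is $O(r^{d/2})$ if $a\ge d/4$. By Corollary 4.6, the denoiser is lossless exactly when $a\ge d/4$. For real entries, the kurtosis is $3(1+1/a)$, so the limiting denoiser produces exact zeros if and only if the kurtosis exceeds $15$. For the Laplace prior ($a=d=1$) it is lossless, although the maximum a posteriori estimator thresholds. The boundary case $a=d/4$ is lossless with a density outside $L^2$.

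**Singular Priors.** For $N=1$, the map $\Phi$ is nondecreasing, so it is injective unless it has a dead zone. By Theorem 4.5(a), every prior with a $\tfrac12$-Hölder distribution function gives a lossless denoiser. The middle-thirds Cantor measure is an example.

## 6 CONCLUSION

Composing exact stepwise conditional means need not give the CME in the limit, but for every square-integrable prior density it gives a statistic from which the CME can be recovered. Below square integrability, the denoiser can become a thresholding rule, even when the prior has no atom. For symmetric doubling priors, an integral test locates this transition exactly.

**Limitations.** We treat exact reverse steps and white Gaussian noise, and we give no rate for the calibration in (5). Without Assumption 4.4, the integral test is only shown to be necessary for a dead zone. We do not characterize losslessness for arbitrary priors.

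## A Auxiliary Estimates and Proof of Lemma 4.1

Constants $c,C>0$ may change from line to line. They may depend on objects fixed in the argument, but never on the running noise level or on $T$. Put $\ell(s)=\log(e+1/s)$, and note that $s\ell(s)$ is increasing.

**Free Energy.** We use the free energy of deterministic annealing (Rose, 1998). By the Gibbs variational formula,

$$G_s(x):=-s\log Z_s(x)=\min_\nu\Big\{\tfrac12\int\|x-\zeta\|^2\nu(d\zeta)+s\,\mathrm{KL}(\nu\|\mu)\Big\},$$

with minimizer $\mu_{s,x}$. Both $G_s(x)$ and $Z_s(x)$ are nondecreasing in $s$, and

$$\operatorname{dist}(x,\operatorname{supp}\mu)^2\le\|x-m_s(x)\|^2+\operatorname{tr}\Sigma_s(x)\le2G_s(x).\tag{14}$$

Since $\nabla G_s=x-m_s$, it follows that $\sqrt{2G_s}$ is $1$-Lipschitz.

For $0<\rho\le1$, using $\nu=\mu_{s,x}$ in the variational formula at level $\rho s$ gives a version of the mean-shift descent inequality (Comaniciu and Meer, 2002):

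$$G_{\rho s}\big(\rho x+(1-\rho)m_s(x)\big)\le G_s(x)-\tfrac12(1-\rho^2)\|x-m_s(x)\|^2.\tag{15}$$

By (14), this also holds for $\rho=0$ with the convention $G_0=0$.

**Posterior Moments.** Jensen's inequality gives $Z_{2s}\le Z_s^{1/2}$, so

$$\int e^{\|x-\zeta\|^2/(4s)}\mu_{s,x}(d\zeta)=\frac{Z_{2s}(x)}{Z_s(x)}\le e^{G_s(x)/(2s)}.\tag{16}$$

By Markov's inequality, the event $\|x-\zeta\|^2\ge2G_s(x)+4s\lambda$ has posterior probability at most $e^{-\lambda}$. Hence

$$\int\|x-\zeta\|^j\mu_{s,x}(d\zeta)\le C\big(s+G_s(x)\big)^{j/2},\qquad 1\le j\le4.\tag{17}$$

Finally, $\|x-\zeta\|^2\ge\frac12\|z-\zeta\|^2-\|x-z\|^2$ gives

$$Z_s(x)\le e^{\|x-z\|^2/(2s)}Z_{2s}(z)\qquad\text{for all }x,z.\tag{18}$$

**Proof of Lemma 4.1.** The field in (6) is smooth. By (14) and the Lipschitz property of $\sqrt{2G_s}$, it grows at most linearly in $x$, locally uniformly in $s>0$. It therefore generates a flow of diffeomorphisms for $s\in(0,\infty)$.

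The heat equation reads $\partial_s\log p_s=\frac12\Delta\log p_s+\frac12\|\nabla\log p_s\|^2$. Together with Liouville's formula, it gives

$$\frac d{ds}\log p_s(x_s)=\tfrac12\Delta\log p_s(x_s)-\tfrac12\|\dot x_s\|^2,\qquad\frac d{ds}\log\det D\Phi_s=-\Delta\log p_s(x_s).$$

Thus $\log\det D\Phi_s+2\log p_s(x_s)$ has derivative $-\|\dot x_s\|^2$. Integration from $s$ to $S$ proves (7). A change of variables and $A_s\ge0$ prove (8). ∎

## B Proof of Proposition 4.2

Call $y$ *regular with constant $K$* if $G_s(x_s)\le Ks\ell(s)$ for all $0<s\le S$. For fixed $K$, this is a closed condition on $y$.

**Step 1: Almost every observation is regular.** Along a trajectory,

$$\frac d{ds}G_s(x_s)=(\partial_sG_s)(x_s)+\frac{\|x_s-m_s(x_s)\|^2}{s}\ge0.$$

Hence $\|\dot x_s\|\le\sqrt{2G_S(y)}/s$. For $\|y\|\le R$, this gives $\|x_s\|\le C\ell(s)$. For $s=2^{-j}$, let $E_j=\{\|y\|\le R:p_s(x_s)<s\}$. By (8),

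$$\int_{E_j}p_S^2\le C4^{-j}j^N.$$

Since $R$ is arbitrary, the Borel–Cantelli lemma shows that almost every $y$ satisfies $p_s(x_s)\ge s$ for all small dyadic $s$. At these levels, $G_s(x_s)\le Cs\ell(s)$. The monotonicity of $G_s(x_s)$ extends the bound to all $s\le S$.

**Step 2: Regular trajectories converge.** By (14), $\|\dot x_s\|\le\sqrt{2K\ell(s)/s}$. This is integrable at zero, so $\Phi(y)$ exists and

$$\|x_s-\Phi(y)\|\le C\sqrt{Ks\ell(s)}.\tag{19}$$

By (14), $\Phi(y)\in\operatorname{supp}\mu$.

**Step 3: The recursion has the same limit.** Fix a regular $y$ and extend its trajectory to $(0,2S]$. If $\|x-x_s\|\le\sqrt s$, then $G_s(x)\le Cs\ell(s)$. By (2) and (14), it follows that $\|\nabla^2\log p_s(x)\|\le C\ell(s)/s$ for such $x$. Differentiating (6) gives $\ddot x_s=-\frac12\nabla\Delta\log p_s(x_s)$. By (17),

$$\|\ddot x_s\|\le Cs^{-3}(s\ell(s))^{3/2}\le Cs^{-2}.$$

Write $h=h_T$ and $r=(\log h)^{-2}$. Let $j$ be the least index with $s_j\ge r$. For large $T$, we have $j\le\hat t$ and $s_j\le2r$. The errors $e_t=\|u_t-x_{s_t}\|$ satisfy $e_{\hat t}\le Ch$. For $j<t\le\hat t$, as long as $e_t\le\sqrt r$,

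$$e_{t-1}\le\Big(1+C\ell(r)\frac{s_t-s_{t-1}}{s_t}\Big)e_t+Cr^{-2}h\,(s_t-s_{t-1}).$$

We have $\sum_{j<t\le\hat t}(s_t-s_{t-1})/s_t\le\log(2S/r)$. Downward induction gives

$$e_t\le Chr^{-2}e^{C\ell(r)^2}=h^{1-o(1)},\qquad j\le t\le\hat t.$$

This is smaller than $\sqrt r$ for large $T$, which justifies the induction. In particular, $u_j\to\Phi(y)$ and $G_{s_j}(u_j)\le Cr\ell(r)$.

For the remaining steps, apply the Cauchy–Schwarz inequality and then telescope (15):

$$\begin{aligned}\|u_0-u_j\|^2&\le\Big(\sum_{t\le j}(1-\rho_t)\Big)\sum_{t\le j}(1-\rho_t)\|u_t-m_{s_t}(u_t)\|^2\\&\le\Big(1+\log\frac{s_j}{s_1}\Big)\,2G_{s_j}(u_j)\le C\log(1/h)\,r\ell(r)\longrightarrow0.\end{aligned}$$

The last inequality uses $s_1\ge h^\kappa$. Thus $f_T(y)\to\Phi(y)$ for every regular $y$.

**Step 4: The calibrated MSE.** By dominated convergence, the limit in (5) is $\mathbb E\|X-\psi(\Phi(Y))\|^2$. Bounded continuous maps are dense in $L^2$ of the law of $\Phi(Y)$. This proves the first equality in (9), and orthogonality gives the second.

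Consequently, the denoiser is lossless exactly when $m_S(Y)$ is almost surely a Borel function of $\Phi(Y)$. If $m_S$ is injective, this forces $\Phi$ to be injective on a set of full measure. For the converse, we use the Lusin–Souslin theorem: an injective Borel map on a Borel subset of $\mathbb R^N$ has a Borel image and a Borel inverse (Kechris, 1995, Section 15.A). ∎

## C Proof of Theorem 4.3

**Step 1: Transport of the squared density.** For bounded continuous $\varphi$, identity (7) gives

$$\int\varphi(\Phi_s(y))\,p_S(y)^2e^{A_s(y)}dy=\int\varphi\,p_s^2.$$

As $s\downarrow0$, we have $p_s\to p$ in $L^2$ and $A_s\uparrow A$. For $\varphi=1$, monotone convergence gives $\int p_S^2e^A=\|p\|_2^2<\infty$. In particular, $A$ is finite almost everywhere. Dominated convergence now applies to every $\varphi$, and gives

$$\Phi_\#\big(p_S^2e^A\,dy\big)=p^2\,dz.\tag{20}$$

The measure $p_S^2e^Ady$ is equivalent to the law of $Y$. Therefore the law of $\Phi(Y)$ is equivalent to $\mu$. Almost every $y$ is thus regular and ends at a Lebesgue point $z$ of $p$ with $0<p(z)<\infty$. Fix such a point $z$.

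**Step 2: The field near $z$.** We have $\mu(B(z,r))\le Cr^N$ for all $r>0$, and $p(z+\sqrt s\,\cdot)\to p(z)$ in $L^1_{\mathrm{loc}}$. Convolving with the standard Gaussian shows that $\xi\mapsto p_s(z+\sqrt s\,\xi)$ converges to the constant $p(z)$, locally uniformly together with its first two derivatives. For each fixed $R$ and all small $s$, it follows that

$$\|m_s(x)-x\|\le\frac{\sqrt s}4,\qquad\|\nabla^2\log p_s(x)\|\le\frac1{4s}\qquad\text{if }\|x-z\|\le R\sqrt s.\tag{21}$$

Next, let $r=\|x-z\|\ge\sqrt s$. The Lebesgue point property provides $r_0>0$ such that $\mu(B(x,r/8))\ge cr^N$ whenever $r\le r_0$. Together with (18), this gives

$$Z_s(x)\ge cr^Ne^{-r^2/(128s)},\qquad Z_{2s}(x)\le Z_{2r^2}(x)\le e^{1/4}Z_{4r^2}(z)\le Cr^N.$$

By Jensen's inequality and the equality in (16),

$$\|m_s(x)-x\|^2\le4s\log\frac{Z_{2s}(x)}{Z_s(x)}\le Cs+\frac{r^2}{32}.$$

This is at most $r^2/16$ if $r\ge R\sqrt s$ with $R\ge1$ large enough. Using (21) for the remaining values of $r$, we obtain, for all small $s$,

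$$\|m_s(x)-x\|\le\tfrac14\|x-z\|\qquad\text{if }\sqrt s\le\|x-z\|\le r_0.\tag{22}$$

**Step 3: At most one regular trajectory ends at $z$.** Let $x_s\to z$ be regular. Consider levels $\sigma$ so small that (22) holds and $\|x_s-z\|\le r_0$ for all $s\le\sigma$. Suppose that $\|x_\sigma-z\|>\sqrt\sigma$. As long as $\|x_s-z\|\ge\sqrt s$, equations (6) and (22) give $|\frac d{ds}\log\|x_s-z\||\le1/(4s)$. Hence

$$\|x_s-z\|\ge\|x_\sigma-z\|\,(s/\sigma)^{1/4}>\sqrt s.$$

By continuity, this persists for all $s\le\sigma$, contradicting (19). Thus $\|x_s-z\|\le\sqrt s$ for all small $s$.

If two distinct regular trajectories end at $z$, the segment between them lies in the closed ball of radius $\sqrt s$ around $z$ for small $s$. The Hessian bound in (21) then gives $|\frac d{ds}\log\|x_s-x_s'\||\le1/(4s)$. Therefore $\|x_s-x_s'\|\ge cs^{1/4}$, which contradicts $\|x_s-x_s'\|\le2\sqrt s$.

Thus $\Phi$ is injective on a Borel set of full measure and has a Borel inverse $\Psi$ there. The law of $Y$ has density $e^{-A}/p_S$ with respect to $p_S^2e^Ady$, so (20) gives (10). ∎

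## D Proof of Theorem 4.5

By translation, assume $z=0$.

### D.1 Part (a)

Suppose that there is a dead zone at $0$. Choose a compact set $E$ of positive Lebesgue measure whose points are regular with a common constant and satisfy $\Phi(y)=0$. Let $U$ be uniform on $E$. For $v\ge0$, put $s=Se^{-v}$ and define

$$\xi_v=\frac{\Phi_s}{\sqrt s},\qquad w(v)=\mathbb E\|\xi_v(U)\|^2,\qquad I(v)=\int_0^vw,\qquad F(v)=s\,Z_{2s}(0)^{-4/N}.$$

The function $w$ is positive and continuous, and $w(v)\le C(1+v)$ by (19). Since

$$\int_0^\infty F(v)\,dv=\int_0^SZ_{2s}(0)^{-4/N}ds,$$

it suffices to show that $F$ is integrable.

**Step 1: A differential inequality.** We have $\sqrt s\,\dot x_s=\xi_v/2-\partial_v\xi_v$. Expanding the square gives

$$A_s=\int_0^v\|\tfrac12\xi_\theta-\partial_\theta\xi_\theta\|^2d\theta\ge\frac14\int_0^v\|\xi_\theta\|^2d\theta-\frac12\|\xi_v\|^2.$$

By (7) and (18), uniformly on $E$,

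$$\det D\xi_v=s^{-N/2}\,\frac{(2\pi s)^Np_S(y)^2}{Z_s(x_s)^2}\,e^{A_s}\ge c\,F(v)^{N/2}\,e^{A_s-\|\xi_v\|^2}.$$

The differential entropy of $\xi_v(U)$ equals $\log|E|+\mathbb E\log\det D\xi_v(U)$. It is at most $\frac N2\log(2\pi e\,w(v)/N)$, the entropy of the centered isotropic Gaussian with the same second moment. Combining these bounds yields

$$\tfrac N2\log F+\tfrac14I-\tfrac32w\le C+\tfrac N2\log w,$$

that is,

$$F\le C\,w\,\exp\Big(\frac{3w-I/2}{N}\Big).\tag{23}$$

**Step 2: Integration.** Call $v$ *good* if $w(v)\le1+I(v)/12$. At a good time, (23) gives

$$F(v)\le C\,w(v)\,e^{-I(v)/(4N)}.\tag{24}$$

Suppose that $v$ is not good, and let $v^*$ be the first good time after $v$. It exists, because otherwise $1+I/12$ would grow exponentially, whereas $I$ grows at most quadratically. On $[v,v^*]$, the derivative of $\log(1+I/12)$ is at least $1/12$. Hence

$$e^{v^*-v}\le\big(1+I(v^*)/12\big)^{12}.$$

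Since $Z_s(0)$ is nondecreasing in $s$, we have $F(v)\le e^{v^*-v}F(v^*)$. Applying (24) at $v^*$ gives

$$F(v)\le C\big(1+I(v^*)/12\big)^{13}e^{-I(v^*)/(4N)}\le Ce^{-I(v^*)/(8N)}\le C\,w(v)\,e^{-I(v)/(8N)}.$$

The last step uses $w(v)>1$ and $I(v^*)\ge I(v)$. Thus $F\le CI'e^{-I/(8N)}$ at all times, and $\int_0^\infty F\le8NC$. ∎

### D.2 Part (b)

**Step 1: Consequences of doubling.** Summation over dyadic annuli gives

$$e^{-1/2}\mu(B(0,\sqrt s))\le Z_s(0)\le C\mu(B(0,\sqrt s)).$$

The substitution $s=r^2$ shows that $W(0)<\infty$ is equivalent to (12). Doubling also gives $Z_{2s}(0)\le CZ_s(0)$. Iterating this bound shows that $G_s(0)\le Cs\ell(s)$ for $s\le S$.

For $\|x\|\le\sqrt s$, inequality (18) gives $Z_{2s}(x)\le e^{1/4}Z_{4s}(0)$ and $Z_{s/2}(0)\le eZ_s(x)$. Hence $Z_{2s}(x)/Z_s(x)\le C$. By the equality in (16), the fourth cumulant of $\mu_{s,x}$ is $O(s^2)$. Therefore

$$\|D^3m_s(x)\|\le C/s\qquad\text{for }\|x\|\le\sqrt s.\tag{25}$$

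**Step 2: Linearization.** By symmetry, $m_s$ is odd and $\Sigma_s(0)=\lambda_s\mathbf I$, where

$$N\lambda_s=\int\|\zeta\|^2\mu_{s,0}(d\zeta)=2s^2\,\partial_s\log Z_s(0).$$

Taylor's theorem and (25) provide a constant $b$ with

$$m_s(x)=\frac{\lambda_s}{s}x+R_s(x),\qquad\|R_s(x)\|\le\frac{b\|x\|^3}{s}\qquad\text{for }\|x\|\le\sqrt s.$$

Define $\omega_s=Z_s(0)^{2/N}x_s/s$. Equation (6) gives $\frac d{ds}(x_s/s)=-m_s(x_s)/s^2$. The linear terms in $\dot\omega_s$ cancel, so while $\|x_s\|\le\sqrt s$,

$$\|\dot\omega_s\|=Z_s(0)^{2/N}\frac{\|R_s(x_s)\|}{s^2}\le b\,Z_s(0)^{-4/N}\|\omega_s\|^3.\tag{26}$$

**Step 3: Trapping.** Assume $W(0)<\infty$, so that $J=\int_0^SZ_s(0)^{-4/N}ds$ is finite. The integrand is nonincreasing, and hence

$$\frac{\|x_s\|^2}{s}=s\,Z_s(0)^{-4/N}\|\omega_s\|^2\le J\|\omega_s\|^2.$$

Choose $\delta>0$ with $4\delta^2J<1$ and $8b\delta^2J<1$. The condition $\|\omega_S\|\le\delta$ describes a ball of observations around $0$. Take $y$ in this ball and let $s$ decrease from $S$. As long as $\|\omega_s\|\le2\delta$, we have $\|x_s\|<\sqrt s$, and (26) gives

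$$\|\omega_s\|\le\delta+8b\delta^3J<2\delta.$$

By continuity, both bounds hold on $(0,S]$. Thus $\Phi(y)=0$. Moreover, $\sqrt{2G_s(x_s)}\le\sqrt{2G_s(0)}+\sqrt s$, so $y$ is regular and $f_T(y)\to0$ by Appendix B. The reverse implication is part (a). ∎

## E Proofs of Corollaries 4.6 and 4.7

**Corollary 4.6.** The flow acts separately on independent blocks, and the excess in (9) is the sum of the blockwise excesses. It suffices to treat one block, so let $N=d$. A radially nonincreasing density satisfies Assumption 4.4 at $0$ with $C_0=2^N$. If the integral converges, $\Phi$ is constant on a ball by Theorem 4.5. By Proposition 4.2, the denoiser is then not lossless.

Suppose that the integral diverges. The field (6) is radial, so each $\Phi_s$ fixes the origin, preserves rays, and preserves the order of radii. Assume that two distinct regular points have the same image under $\Phi$.

If this image is $0$, then by monotonicity a whole ball is mapped to $0$. This contradicts Theorem 4.5.

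Otherwise the two points lie on one ray, and the annulus $E$ between them converges uniformly to a sphere of positive radius. The prior density is bounded away from the origin in the sense that $\sup_{\|x\|\ge\varepsilon}p(x)<\infty$ for every $\varepsilon>0$. Hence $p_s$ is bounded near this sphere, uniformly in $s$. By (8),

$$0<\int_Ep_S^2\le C|\Phi_s(E)|\longrightarrow0,$$

a contradiction. Thus $\Phi$ is injective on the regular set, and the denoiser is lossless. ∎

**Corollary 4.7.** By independence, it suffices to treat $N=1$. The density is symmetric, unimodal, and in $L^q$ for $q<2$. We have $\mathbb P(|X|\le r)\asymp\sqrt r\log(e/r)$ for $r\le1$, and

$$\int_0^1\frac{dr}{r\log^4(e/r)}<\infty.$$

Corollary 4.6 shows that information is lost for every $S$.

By Theorem 4.5 at noise level $1$, there is $\delta>0$ such that $|x_1|\le\delta$ implies $x_s\to0$. Now let $S\ge1$. Since $m_s(0)=0$ and $\Sigma_s\le1$, identity (2) gives $|m_s(x)|\le|x|/s$. Thus $|\frac d{ds}(x_s/s)|\le s^{-2}|x_s/s|$, and Grönwall's inequality gives $|x_1|\le e|y|/S$. Consequently,

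$$\mathbb P(\Phi(Y)\ne0)\le\mathbb P(|Y|>\delta S/e)\le Ce^{-cS}.$$

By symmetry, $\mathbb E[X\mid\Phi(Y)=0]=0$. Since $|X|\le1$,

$$\operatorname{Var}X-\mathrm{mse}^\star=\mathbb E\big[\mathbb E[X\mid\Phi(Y)]^2\big]\le Ce^{-cS}.$$

Comparison with the best linear estimator gives $\operatorname{Var}X-\mathrm{mmse}\ge(\operatorname{Var}X)^2/(\operatorname{Var}X+S)$. Dividing the two bounds proves (13). ∎

## F Proof of Theorem 4.8

Write $\mu=g\,\mathrm{vol}$, and let $\pi$ be the nearest-point projection on a tubular neighborhood of $M$. Suppose that a Borel set of prior measure zero has a preimage of positive measure. Inside this preimage, choose a compact set $E$ of positive measure whose points are regular with a common constant. By (19), $\Phi_r\to\Phi$ uniformly on $E$. Thus $\Gamma=\Phi(E)\subset M$ is compact and $\mu(\Gamma)=0$. For small $r$, the set $\Phi_r(E)$ lies in the tubular neighborhood.

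**Step 1: The normal fibers of $\Phi_r(E)$ have diameter $O(r)$.** Consider two trajectories from $E$ with $\pi(x_r)=\pi(x_r')=z$. By (19), both are within $C\sqrt{s\ell(s)}$ of $z$ for $r\le s\le S$. Every $x$ on the segment between $x_s$ and $x_s'$ therefore satisfies $G_s(x)\le Cs\ell(s)$. By (17),

$$\int\|\zeta-z\|^4\mu_{s,x}(d\zeta)\le C(s\ell(s))^2.$$

For a unit normal $\nu$ at $z$, compactness and smoothness of $M$ give $|\langle\nu,\zeta-z\rangle|\le C\|\zeta-z\|^2$ for all $\zeta\in M$. By the Cauchy–Schwarz inequality and (14),

$$\|\Sigma_s(x)\nu\|=\Big\|\int(\zeta-m_s(x))\langle\nu,\zeta-z\rangle\,\mu_{s,x}(d\zeta)\Big\|\le C(s\ell(s))^{3/2}.\tag{27}$$

Put $\delta_s=(x_s-x_s')/s$. By (2) and (6), $\dot\delta_s=-s^{-2}\bar\Sigma_s\delta_s$, where $\bar\Sigma_s\succeq0$ is the average of $\Sigma_s$ over the segment. The vector $\delta_r$ is normal at $z$. Positivity and (27) give

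$$\frac12\frac d{ds}\|\delta_s-\delta_r\|^2\le-s^{-2}\langle\delta_s-\delta_r,\bar\Sigma_s\delta_r\rangle\le Cs^{-1/2}\ell(s)^{3/2}\,\|\delta_r\|\,\|\delta_s-\delta_r\|.$$

The coefficient is integrable at zero. Hence there is $s_*\in(0,S]$, independent of $r$ and of the pair, such that $\|\delta_{s_*}-\delta_r\|\le\|\delta_r\|/2$ for all small $r$. Since $\Phi_{s_*}(E)$ is bounded, $\|\delta_r\|\le2\|\delta_{s_*}\|\le C$. This proves $\|x_r-x_r'\|\le Cr$.

**Step 2: Volume comparison.** If $\pi(x)=z$ and $\zeta\in M$, then $\|z-\zeta\|\le2\|x-\zeta\|$. Therefore

$$p_r(x)\le Cr^{-(N-k)/2}H_rg(z),\qquad H_rg(z):=r^{-k/2}\int_Me^{-\|z-\zeta\|^2/(8r)}g(\zeta)\,\mathrm{vol}(d\zeta).$$

Since $\mathrm{vol}(M\cap B(z,t))\le Ct^k$, the Schur test shows that the operators $H_r$ are uniformly bounded on $L^2(M)$. Tubular coordinates have a bounded Jacobian, and by Step 1 each fiber of $\Phi_r(E)$ has volume at most $Cr^{N-k}$. Let $\Gamma^\varepsilon$ be the $\varepsilon$-neighborhood of $\Gamma$ in $M$. For small $r$, it contains $\pi(\Phi_r(E))$, so (8) gives

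$$\int_Ep_S^2\le\int_{\Phi_r(E)}p_r^2\le C\int_{\Gamma^\varepsilon}(H_rg)^2\,d\mathrm{vol}.$$

The part of $g$ outside $\Gamma^{2\varepsilon}$ contributes a term to $H_rg$ that tends to zero uniformly on $\Gamma^\varepsilon$. Letting $r\downarrow0$ yields

$$\int_Ep_S^2\le C\int_{\Gamma^{2\varepsilon}}g^2\,d\mathrm{vol},$$

with $C$ independent of $\varepsilon$. As $\varepsilon\downarrow0$, the right side tends to $C\int_\Gamma g^2\,d\mathrm{vol}=0$. This contradicts $|E|>0$. ∎
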